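# Learning from Decision-Relevant Concepts in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Even when a set of concepts determines an optimal action in every state, an agent must still find that action by trial and error. Existing guarantees for this step lose the abstraction error $\epsilon$ times the horizon $H=1/(1-\gamma)$, however much data is collected. We show that, away from ties, this loss can be exchanged for samples. Suppose the concepts determine the optimal action, and that this action beats the other $A-1$ by a margin of at least $\theta$ in every state. Given $\epsilon$ and $\theta$, we learn an arbitrarily good concept policy from $(AH)^{O(\epsilon/\theta)}$ samples, up to polynomial factors that do not involve the number of states. No other condition on the dynamics is needed, and the exponent is optimal up to a constant factor when $\epsilon/\theta=O(\sqrt H)$. Without the margin assumption, the remaining loss is proportional to the number of near-ties a policy can encounter. We also prove that exact ties must be counted: with them, no polynomial number of samples suffices, even when $\epsilon=O(\log H)$ and every mistake costs $\Omega(H)$. Our guarantees concern samples, and our algorithm is not computationally efficient.

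## 1 Introduction

Concept-based agents act on a short vector of human-readable features instead of the full state. Building one takes two steps: choosing the concepts, and training a policy that sees nothing else.

Raman, Milani, and Fang (2026) study the first step. Their Decision-Relevant Selection (DRS) algorithm asks concepts to separate states with different optimal actions. It also minimizes the abstraction error $\epsilon$, the largest difference in optimal Q-values between states that share a concept vector. They bound the loss of the best concept policy by $2\epsilon H^2$.

These two requirements raise a question. If the first holds exactly, the best concept policy is optimal whatever the value of $\epsilon$. The remaining reason to minimize $\epsilon$ is to make that policy learnable. How small must $\epsilon$ be for training to find it?

Existing results do not settle this. Concept vectors need not evolve as a Markov chain, so each Bellman backup can add an error of $\epsilon$. Optimistic Q-learning is guaranteed to come within $O(\epsilon H)$ of the optimal return (Dong et al., 2019). That bound does not improve with more data, and it is vacuous once $\epsilon$ is comparable to a single reward.

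In this work, we show that the answer is governed by the ratio of $\epsilon$ to the action margin $\theta$. Our algorithm keeps a default policy and performs a backup only after several deviations from it. Each backup can mislead the agent by $\epsilon$, while each wrong deviation costs it $\theta$. When backups are rare enough, most deviations of an optimistic agent must therefore be correct. They can then serve as labels for improving the default, which in turn makes backups rarer.

**Contributions:** For concepts that determine an optimal action, we (i) give an algorithm whose limiting loss comes only from near-ties; (ii) show that, under a uniform margin, the exponent of the sample complexity is $\Theta(1+\epsilon/\theta)$ for $\epsilon/\theta=O(\sqrt H)$; and (iii) show that exact ties can rule out polynomial sample complexity even when $\epsilon$ is a vanishing fraction of every nonzero action gap.

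## 2 Preliminaries

**Reinforcement Learning.** We consider an MDP with a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, rewards $R(s,a)\in[0,1]$, initial distribution $\mu$, and horizon $H=1/(1-\gamma)\ge2$. The return of a policy is $J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr_t$, and its *loss* is $J^*-J(\pi)$. The *gap* of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)$. Telescoping $V^*$ along a trajectory gives, for every history-dependent policy,

$$J^*-J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Delta(s_t,a_t).\tag{1}$$

**Concept-Based Models.** A concept predictor is a deterministic map $g:\mathcal S\to\mathcal Z$, where $\mathcal Z$ is a set of $M$ concept vectors. We write $z_t=g(s_t)$. A *concept policy* is a map $\mathcal Z\to\mathcal A$.

**State Abstractions.** Following Abel et al. (2016) and Raman et al. (2026), the abstraction error is

$$\epsilon(g)=\sup_{g(s)=g(s')}\ \max_a|Q^*(s,a)-Q^*(s',a)|.$$

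In particular, $V^*$ varies by at most $\epsilon(g)$ among states with the same concept vector. This is the only consequence that our upper bound uses.

## 3 Identifying Learnable Concepts

### 3.1 Problem Setting

A learner knows $\mathcal Z$, $\mathcal A$, and $\gamma$. A *sample* is either a reset to $s_0\sim\mu$ or one transition from the current state. The learner observes concept vectors and rewards, and has no teacher or generative model.

Solving an averaged model of the concepts can fail even when $\epsilon$ is tiny. The following is an instance of a classical effect (Tsitsiklis & Van Roy, 1996).

**Example 3.1.** Take states $s_0,x,y,w$, two actions, and $\epsilon\le1/4$. Under action 0, states $x$ and $w$ are absorbing with reward $1/2$, while $y$ pays $1/2-\epsilon$ and moves to $x$. In these three states, action 1 has the same successor and pays $1/4$ less. At $s_0$, action 0 pays $1/4$ and leads to $x$, and action 1 pays nothing and leads to $w$.

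Action 0 is best by $1/4$ everywhere, and merging $x$ with $y$ has abstraction error $\epsilon$. Yet a model that weights $x$ and $y$ equally undervalues $x$ by $\epsilon H/2$. It chooses wrongly at $s_0$ as soon as $\epsilon>1/(2\gamma H)$.

**Objective.** We want a policy with small expected loss, using a number of samples that does not depend on $|\mathcal S|$.

### 3.2 Defining Action Sufficiency and Margins

**Definition 3.2 (Action Sufficiency).** A predictor $g$ is *action-sufficient* if some concept policy $\pi^\circ$ satisfies $\Delta(s,\pi^\circ(g(s)))=0$ for all $s$.

This is the action-separation constraint of DRS, imposed on all pairs of states.

**Definition 3.3 (Margin and Near-Tie Count).** The *margin* $m(s)$ is the largest entry of $Q^*(s,\cdot)$ minus the second largest, so $m(s)=0$ at a tie. The *near-tie count* is

$$\nu(\theta)=\sup_\pi\ \mathbb E_\pi\sum_{t\ge0}\gamma^t\,\mathbf 1[m(s_t)<\theta]\ \le H.$$

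## 4 Concept Learning Algorithms

### 4.1 Learning from Deviations

We call our algorithm **Deviation-Limited Learning (DLL)**. Fix an integer $L\ge1$, a bound $\epsilon\in[\epsilon(g),H]$, and a concept policy $\hat\pi$ called the *default*. Step $t$ is a *deviation* if $a_t\ne\hat\pi(z_t)$.

A *segment* follows one concept policy, its *plan*, and ends just after its $L$-th deviation. It may last forever. The first segment after a reset has the *label* $\bot$, and each later segment is labeled by the concept vector at which it starts. A *switching policy* $\psi$ runs consecutive segments, drawing each plan from a distribution $p(\cdot\mid\ell)$ indexed by the label $\ell$. Let $D(\psi)$ be its expected discounted number of deviations.

Given a table $U:\mathcal Z\cup\{\bot\}\to[0,H]$, we score a plan $\pi$ at state $s$ by

$$F_U(s,\pi)=\mathbb E_\pi\Big[\sum_{t=0}^{\tau}\gamma^tr_t+\gamma^{\tau+1}\big(U(z_{\tau+1})+\epsilon\big)\ \Big|\ s_0=s\Big].\tag{2}$$

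Here $\tau$ is the time of the $L$-th deviation, and $\gamma^\infty=0$. A segment differs from the default in at most $L$ steps, so one random trajectory can evaluate all plans together. Appendix B describes this *probe*. It returns an unbiased estimate $X(\pi)\in[0,B]$ of (2) for every plan, where $B=4H(AH)^L$.

**Searching Around the Default.** The procedure $\mathrm{Search}(\hat\pi,\delta)$ starts with $U\equiv H$ and uniform distributions $p(\cdot\mid\ell)$. For rounds $i=1,\dots,N$:

1. Let $\psi_i$ be the current switching policy. Draw $t\ge0$ with probability $\gamma^t/H$, reset, and run $\psi_i$ until time $t$. If no segment starts at $t$, end the round.
2. Otherwise, let $\ell_i$ be the label and run a probe to obtain $X_i$. Record $y_i=\sum_\pi p(\pi\mid\ell_i)X_i(\pi)$. Update $p(\cdot\mid\ell_i)$ by exponential weights with gains $X_i$.
3. If this completes a batch of $n$ records for $\ell_i$, with mean $\bar y$, set $U(\ell_i)\leftarrow\min\{U(\ell_i),\bar y+\beta\}$. Reset $p(\cdot\mid\ell_i)$ to uniform and begin a new batch.

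It returns $\psi_i$ for a uniformly random $i$. The parameters $N,n,\beta$ are set in Appendix B.

**Improving the Default.** DLL starts with scores $S(z,a)=0$. For $k=1,\dots,K$:

1. Choose $\hat\pi_k(z)\in\arg\max_aS(z,a)$ and let $\psi^k=\mathrm{Search}(\hat\pi_k,\delta)$.
2. Draw $t\ge0$ with probability $\gamma^t/H$, reset, and run $\psi^k$ through step $t$.
3. If step $t$ is a deviation, add 1 to $S(z_t,a_t)$ and subtract 1 from $S(z_t,\hat\pi_k(z_t))$.

It returns $(\psi^k,\hat\pi_k)$ for a uniformly random $k$.

### 4.2 Performance Guarantees

The search pays for abstraction error once per $L$ deviations, instead of once per step.

**Lemma 4.1.** *If $g$ is action-sufficient and $\delta\in(0,1]$, then for every default the output $\psi$ of* Search *satisfies*

$$\mathbb E[J^*-J(\psi)]\le\frac{\epsilon}{L}\,\mathbb E[D(\psi)]+\delta.$$

Improving the default removes the deviations that are not explained by near-ties. This gives our main result.

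**Theorem 4.2.** *Let $g$ be action-sufficient with $\epsilon(g)\le\epsilon\le H$. Let $\theta\in(0,H]$, $\eta\in(0,1]$, and $L=\max\{1,\lceil4\epsilon/\theta\rceil\}$. Given $\epsilon,\theta,\eta$, DLL uses at most*

$$(AH)^{2L}\cdot\mathrm{poly}(M,H,\log A,1/\theta,1/\eta)$$

*samples, for a fixed polynomial, and returns a switching policy $\psi$ with*

$$\mathbb E[J^*-J(\psi)]\le\theta\,\nu(\theta)+\eta.$$

*If $\nu(\theta)=0$, the returned concept policy $\hat\pi$ also has expected loss at most $\eta$.*

Intuitively, Lemma 4.1 leaves the agent a budget of $\theta/4$ per deviation. Away from near-ties, this pays for only one mistake in four. The score update is a perceptron that learns $\pi^\circ$ from these mostly correct labels (proofs in Appendix C).

Taking $\theta=4\epsilon\le H$ gives polynomial sample complexity and a limiting loss of $4\epsilon\,\nu(4\epsilon)$. Thus, for action-sufficient concepts, the factor $H$ in the $O(\epsilon H)$ guarantee is replaced by the near-tie count. When the margins exceed twice the abstraction error, action sufficiency is automatic.

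**Corollary 4.3.** *Let $g$ be any concept predictor, and suppose every margin is at least a known $\theta>2\epsilon(g)$. Then a concept policy with expected loss at most $\eta$ can be learned from $\mathrm{poly}(M,A,H,1/\theta,1/\eta)$ samples.*

**Practical Considerations.** DLL stores weights over all $A^M$ plans, so its running time is exponential in $M$. If an optimal action is known for some concept vectors, such as those of terminal states, we can fix it in every plan and default. No switching policy then deviates there, and the same proof lets us omit those states from $\nu$.

## 5 Limits of Learning from Concepts

We examine Theorem 4.2 through two questions:

1. **RQ1:** Must the exponent grow with $\epsilon/\theta$?
2. **RQ2:** Must exact ties be counted?

Both lower bounds allow unlimited computation and history-dependent output policies.

### 5.1 RQ1: Impact of Abstraction Error

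**Theorem 5.1.** *Let $A\ge2$ and $L\ge1$ be integers, and let $H\ge400L^2$. There is a family of MDPs with action-sufficient predictors such that $M\le H$, every margin is at least $1/4$, and $\epsilon(g)\le5L/4$. Any learner with expected loss at most 1 on every member needs at least $\frac12(AH)^{L/2}-H$ samples.*

Here $\epsilon/\theta=5L$. The exponent therefore lies between $\epsilon/(10\theta)-O(1)$ and $8\epsilon/\theta+O(1)$. Under a uniform margin, worst-case sample complexity is polynomial exactly when $\epsilon/\theta$ stays bounded. The construction is a combination lock that requires $L$ consecutive, correctly timed deviations (Appendix A).

### 5.2 RQ2: Impact of Ties

Gap assumptions in RL usually restrict only the nonzero gaps, since no mistake can be made at a state where all actions are optimal. That weaker assumption is not enough here.

**Theorem 5.2.** *Let $d\ge5$ and $b\ge3d$ be integers, and let $H=2^b$. There is a family of two-action MDPs with action-sufficient predictors such that:*

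- *$M\le H^{2d+5}$ and $\epsilon(g)\le d\,2^d\log_2H$;*
- *every nonzero gap is at least $4H/5$;*
- *at tied states, the concept vector determines $Q^*$ exactly.*

*Any learner with expected loss at most $2H/5$ on every member needs at least $\frac12H^{2^{d-1}}-H$ samples.*

To defeat a sample bound of $(MH)^C$, fix $d$ with $2^{d-1}>C(2d+6)$ and let $H$ grow. The abstraction error is then $O(\log H)$, while any mistake forfeits most of the available return. Taking $b=3d$ instead gives a lower bound of $\exp(2^{\Omega(\sqrt{\log M})})$, with $\epsilon/H$ still tending to zero.

In the construction, each concept vector contains a claim about a secret multilinear form. Correct actions keep the claim true. One mistake makes it false, and it then stays false for a long time. The concept vector therefore almost determines $Q^*$, but the learner cannot tell true claims from false ones.

## 6 Related Work

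**Concept-Based Reinforcement Learning.** Raman et al. (2026) formulate concept selection as state abstraction and bound the loss of the best concept policy. We keep their two criteria and study whether that policy can be learned. Eberhard et al. (2026) also learn memoryless policies without an exact representation of $Q^*$, under a structural condition on the dynamics.

**State Abstractions.** Li et al. (2006) distinguish abstractions that preserve $Q^*$ from those that preserve only an optimal action. Van Roy (2006) and Abel et al. (2016) bound the loss caused by approximate aggregation. The closest learning result is that of Dong et al. (2019), who obtain regret $\tilde O(\sqrt{H^5MAK}+\epsilon HK)$ over $K$ episodes of length $H$. Their algorithm is computationally efficient and does not require action sufficiency, but its guarantee retains an $\epsilon H$ loss per episode.

**Action Gaps.** Farahmand (2011) shows that margins improve the greedy policy of an accurate Q-estimate. Du et al. (2020) learn optimally in deterministic systems when the error is below the gap divided by the square root of the eluder dimension, up to constants. Zhang et al. (2024) treat approximately linear MDPs, with a tolerance that shrinks with dimension and horizon. For general linear $Q^*$, a constant gap does not suffice even with zero error (Wang et al., 2021). Corollary 4.3 allows arbitrary stochastic dynamics and has no dimension or horizon factor in its tolerance.

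**Techniques.** Counting deviations comes from limited discrepancy search (Harvey & Ginsberg, 1995). Search adapts the batched optimism of delayed Q-learning (Strehl et al., 2006) and the per-state online learners of V-learning (Jin et al., 2021). Training a default on the output of a search resembles expert iteration (Anthony et al., 2017). Combination locks are standard hard instances (e.g., Krishnamurthy et al., 2016), and randomly merging algebraic claims comes from interactive proofs (Lund et al., 1992).

## 7 Discussion and Conclusion

The two criteria of decision-relevant selection play different roles. Action separation guarantees that an optimal concept policy exists. Under a uniform margin, abstraction error measured in units of that margin sets the exponent of the cost of finding it. This gives selection a stopping rule: once $\epsilon$ is comparable to the margin, further refinement is not needed for polynomial sample complexity. Theorem 5.2 shows that the margin must account for ties.

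We assume perfect concept predictors, and our conditions must hold beyond the states seen in rollouts. We do not know whether the guarantee of Corollary 4.3 can be achieved in polynomial time.

## A Environment Details

Both environments proceed in rounds and keep a counter $j$, initially 0. A *successful* round increases $j$ by one, and any other round resets it to 0. When $j$ reaches a target, the environment enters an absorbing *open* state with its own concept vector.

**Timed Lock (Theorem 5.1).** The actions are $0,\dots,A-1$. Rounds last $h=\lfloor H/(10L)\rfloor$ steps and are indexed cyclically by $i\in\mathbb Z_L$, starting at 0. The secret consists of independent uniform pairs

$$(p_i,\sigma_i)\in\{0,\dots,h-1\}\times\{1,\dots,A-1\}.$$

The agent's *guess* in a round is the position and value of its first nonzero action, if there is one. Round $i$ is successful if the guess is $(p_i,\sigma_i)$. The target is $L$, and the reward is $\frac14\mathbf 1[a=0]+\frac1h\mathbf 1[\text{open}]$.

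The state records $i$, the position $t$, the counter $j$, and whether the guess is absent, right, or wrong. The concept vector records only $i$, $t$, and whether a guess has been made. Thus $M\le2hL+1\le H$.

**Algebraic Lock (Theorem 5.2).** Let $\mathbb F$ be the field with $H=2^b$ elements, each written as $b$ bits. The secret is a uniformly random multilinear form $\Phi:(\mathbb F^2)^d\to\mathbb F$. The environment holds a *claim* $(x,y)\in(\mathbb F^2)^d\times\mathbb F$, which is *true* if $y=\Phi(x)$. Initially $x=0$ and $y=0$.

Rounds cycle through the coordinates $i=1,\dots,d$. Each round has three parts:

1. The environment draws $u\in\mathbb F^2$ uniformly. The *question* $x'$ is $x$ with $x_i$ replaced by $u$.
2. The agent spends $b$ steps writing an answer $y'\in\mathbb F$, one bit per step.
3. The environment draws $\lambda\in\mathbb F$ uniformly, then sets $x_i\leftarrow u+\lambda x_i$ and $y\leftarrow y'+\lambda y$.

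Parts 1 and 3 take no additional time. The round is successful if it began with a true claim and $y'=\Phi(x')$. The target is $\Lambda=d2^d$. The reward is 1 in the open state and 0 elsewhere.

The concept vector consists of $i,x,y,u$ and the bits written so far. The state also contains $j$. Thus $M\le dH^{2d+4}+1\le H^{2d+5}$.

## B Algorithm Implementation Details

**Probes.** Starting from the current state, mark each step independently with probability $1/H$. Play the default at unmarked steps and a uniformly random action at marked steps. Stop after the $L$-th marked step, and let $\tau_1<\dots<\tau_L$ be the marked times.

Let $E_i(\pi)$ be the event that $a_t=\pi(z_t)$ for all $t\le\tau_i$ and that $\tau_1,\dots,\tau_{i-1}$ are deviations. Define

$$X(\pi)=\sum_{i=1}^L\gamma^{i-1}(AH)^i\,\mathbf 1[E_i(\pi)]\Big(r_{\tau_i}+\mathbf 1[i=L,\ \tau_L\text{ is a deviation}]\,\gamma\big(U(z_{\tau_L+1})+\epsilon\big)\Big).$$

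**Exponential Weights.** We use Theorem 2.2 of Cesa-Bianchi and Lugosi (2006). For any $n$ gain vectors in $[0,B]^m$, exponential weights with rate $B^{-1}\sqrt{8\ln m/n}$ has total weighted gain within $B\sqrt{(n/2)\ln m}$ of the best coordinate. Here $m=A^M$.

**Parameters.** Search uses $\beta=\delta/(3H)$ and $N=\lceil6nH^2(M+1)/\delta\rceil$, where $n$ is the least positive integer satisfying

$$n\ge\frac{2B^2}{\beta^2}\max\Big\{M\ln A,\ \ln\frac{3H(M+1)N}{\delta}\Big\}.\tag{3}$$

DLL uses $\delta=\eta\theta/(24H)$ and $K=\lceil288H^4M/\eta^2\rceil$. Let $T_0=K(N+1)(L+2)H$. If DLL is about to exceed $2HT_0/\eta$ samples, it stops and returns arbitrary policies.

## C Proofs

**Lemma C.1.** *A probe from state $s$ satisfies $0\le X(\pi)\le B$ and $\mathbb E X(\pi)=F_U(s,\pi)$ for every plan $\pi$.*

*Proof.* The range follows from $\sum_{i\le L}(AH)^i\le2(AH)^L$ and $U+\epsilon\le2H$.

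Fix a trajectory of $\pi$ through step $t$ that has exactly $i-1<L$ deviations before $t$. For the probe to follow it with $\tau_i=t$ and $E_i(\pi)$, the marks up to $t$ must be exactly these deviations and $t$ itself. The $i$ random actions must also match. The probability is that of the trajectory under $\pi$, multiplied by $\gamma^{t-(i-1)}(AH)^{-i}$. The weight $\gamma^{i-1}(AH)^i$ turns this factor into $\gamma^t$.

Each step of the segment arises for exactly one $i$, and the terminal term is included exactly at the $L$-th deviation. Summing over trajectories and $t$ gives (2). ∎

**Proof of Lemma 4.1.** Let $U_i$ be the table at the start of round $i$. Put $\alpha(\bot)=J^*$ and $\alpha(z)=\inf_{g(s)=z}V^*(s)$, ignoring concept vectors that never occur.

*Optimism.* Suppose $U\ge\alpha$. Then $U(g(s))+\epsilon\ge V^*(s)$ for all $s$. Since $\pi^\circ$ is optimal everywhere, (2) gives $F_U(s,\pi^\circ)\ge V^*(s)$.

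A probe with label $z$ starts in $g^{-1}(z)$, and a probe with label $\bot$ starts from $\mu$. By Lemma C.1, whenever $U_i\ge\alpha$,

$$\mathbb E[X_i(\pi^\circ)\mid\text{earlier rounds},\ell_i]\ge\alpha(\ell_i).\tag{4}$$

Call a completed batch *bad* if its average of $X_i(\pi^\circ)$ is more than $\beta/2$ below the average of these conditional means. For a fixed label and batch number, the Azuma–Hoeffding inequality bounds the probability of this event by $\exp(-n\beta^2/(2B^2))$. There are at most $(M+1)N$ such pairs. By (3), the probability that any batch is bad is at most $\delta/(3H)$.

The exponential weights bound and (3) also show that $\bar y$ is at least the batch average of $X_i(\pi^\circ)$ minus $\beta/2$. If no batch is bad, induction using (4) gives $\bar y+\beta\ge\alpha(\ell)$ at every update of label $\ell$. Hence $U_i\ge\alpha$ throughout, and for every $i$,

$$\mathbb E[J^*-U_i(\bot)]\le H\cdot\frac{\delta}{3H}=\frac\delta3.\tag{5}$$

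*Total overestimation.* Let $e_i=U_i(\ell_i)-y_i$ if round $i$ has a probe, and $e_i=0$ otherwise. Fix a label. Its table entry is at most $H$ during its first batch. During each later batch, it is at most the preceding batch mean plus $\beta$.

The batch means are nonnegative and telescope. The completed batches therefore contribute to $\sum_ie_i$ at most $nH$, plus $\beta$ per record. An unfinished batch contributes at most $nH$. Summing over labels,

$$\frac1N\sum_{i=1}^Ne_i\le\beta+\frac{2nH(M+1)}{N}\le\frac{2\delta}{3H}.\tag{6}$$

*From overestimation to return.* Condition on the rounds before $i$, and let $0=t_0<t_1<\cdots$ be the times at which segments of $\psi_i$ start. The probe occurs at time $t_j$ with probability $\gamma^{t_j}/H$. By Lemma C.1, the mean of $y_i$ is then the expected score of segment $j$. Substituting (2), all table entries except $U_i(\bot)$ cancel:

$$H\,\mathbb E[e_i\mid\text{earlier rounds}]=U_i(\bot)-J(\psi_i)-\epsilon\,\mathbb E\sum_{j\ge1}\gamma^{t_j}.$$

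For each finite $t_j$ with $j\ge1$, the interval $[t_{j-1},t_j)$ contains $L$ deviations. Thus $\mathbb E\sum_{j\ge1}\gamma^{t_j}\le D(\psi_i)/L$. Averaging over $i$ and applying (5) and (6) proves the lemma. ∎

**Proof of Theorem 4.2.** We first ignore the sample cap. Let $D_k=D(\psi^k)$, and let $C_k$ be the expected discounted number of its deviations that agree with $\pi^\circ$.

*Most deviations are correct.* At a state with margin at least $\theta$, every action other than that of $\pi^\circ$ has gap at least $\theta$. By (1),

$$J^*-J(\psi^k)\ge\theta\,(D_k-C_k-\nu(\theta)).$$

Lemma 4.1 bounds the expectation of the left side by $\frac\theta4\mathbb ED_k+\delta$. Rearranging,

$$\mathbb E[2C_k-D_k]\ge\tfrac12\mathbb ED_k-2\nu(\theta)-2\delta/\theta.\tag{7}$$

*Deviations become rare.* An update changes $\|S\|_2^2$ by

$$2\big(S(z_t,a_t)-S(z_t,\hat\pi_k(z_t))\big)+2\le2,$$

because the default maximizes the score. By Cauchy–Schwarz, the final value of $\sum_zS(z,\pi^\circ(z))$ is at most $\sqrt{2KM}$.

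This sum rises by one when the sampled deviation agrees with $\pi^\circ$, and falls by at most one for any other deviation. Its expected change in round $k$ is therefore at least $\mathbb E[2C_k-D_k]/H$. Summing (7) gives

$$\bar D:=\frac1K\sum_k\mathbb ED_k\le4\nu(\theta)+\frac{4\delta}\theta+2H\sqrt{2M/K}.$$

*Loss.* By Lemma 4.1 and our parameter choices, the returned $\psi$ has expected loss at most

$$\frac\theta4\bar D+\delta\le\theta\nu(\theta)+2\delta+\frac{\theta H}2\sqrt{2M/K}\le\theta\nu(\theta)+\frac\eta2.$$

The policies $\hat\pi_k$ and $\psi^k$ act identically until the first deviation, so $J(\psi^k)-J(\hat\pi_k)\le HD_k$. If $\nu(\theta)=0$, the returned $\hat\pi$ therefore has expected loss at most

$$6H\delta/\theta+3H^2\sqrt{2M/K}\le\eta/2.$$

*Samples.* A round of Search uses at most $(L+2)H$ samples in expectation, as does the extra rollout in each outer round. The expected total is at most $T_0$. By Markov's inequality, the cap intervenes with probability at most $\eta/(2H)$, which adds at most $\eta/2$ to either loss.

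Finally, $L\le4H/\theta+1$, so (3) gives $n\le B^2\,\mathrm{poly}(M,H,\log A,1/\theta,1/\eta)$. The cap has the stated size. ∎

**Proof of Corollary 4.3.** If $g(s)=g(s')$ and $a$ is optimal at $s$, then $\Delta(s',a)\le2\epsilon(g)<\theta$. Hence $a$ is optimal at $s'$, and $g$ is action-sufficient. Apply Theorem 4.2 with $\epsilon=\theta/2$, so that $L=2$. ∎

For either lock, define the *reference process* by removing the transition to the open state. Its observations do not depend on the secret. A *winning window* is a run of consecutive successful rounds, with no reset, whose length equals the target.

**Lemma C.2.** *Suppose that, for every secret-independent strategy in the reference process and every $n$, the $n$-th sample produces the first state of a winning window with probability at most $p$. Suppose also that every trajectory that opens at time $\tau\le\infty$ has return at most $J_0+W\gamma^\tau$. Then any learner using at most $T$ samples has expected return at most $J_0+Wp(T+H)$, averaged over the secret.*

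*Proof.* Couple the learner's runs in the true and reference processes. They agree unless a winning window occurs, which has probability at most $Tp$. The policy returned in the reference run is independent of the secret. Applying the same coupling to a fresh run of that policy gives $\mathbb E\gamma^\tau\le\sum_t\gamma^tp=Hp$. Adding the two contributions proves the claim. ∎

**Proof of Theorem 5.1.** Use the timed lock and put $W=H/h\ge10L$. Let $\pi^\circ$ play $\sigma_i$ at position $p_i$ of round $i$ if no guess has been made, and play 0 otherwise. This is a concept policy.

*Values.* Subtract $H/4$ from all values, so that each nonzero action costs $1/4$. The value of $\pi^\circ$ at the start of round $i$ with counter $j$ is

$$v(i,j)=\gamma^{h(L-j)}W-\frac14\sum_{m=0}^{L-j-1}\gamma^{hm+p_{i+m}},$$

where $j=L$ denotes the open state. Hence

$$v(i,j+1)-v(i,j)=\gamma^{h(L-j-1)}\Big[(1-\gamma^h)W+\tfrac14\gamma^{p_{i+L-j-1}}\Big].$$

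We have $(1-\gamma^h)W\in[\gamma^h,1]$ and $\gamma^{hL}\ge1-hL/H\ge0.9$. The difference above therefore lies in $[1,5/4]$.

*Margins.* Consider a one-step departure from $\pi^\circ$. If a guess has been made or position $p_i$ has passed, the departure costs exactly $1/4$. Otherwise, at position $t$, it loses the round. This costs

$$\gamma^{h-t}\big(v(i+1,j+1)-v(i+1,0)\big)\ge0.9$$

and saves at most $1/4$. Thus $\pi^\circ$ is optimal and every margin is at least $1/4$.

*Abstraction error.* Each Q-value outside the open state has the form $c+\gamma^{h-t}v(i+1,j')$, where $0\le j'\le L$ and $c$ depends only on the concept vector and the action. So $\epsilon(g)\le5L/4$.

*Samples.* A winning window guesses all $L$ secret pairs. Lemma C.2 therefore applies with $p=(h(A-1))^{-L}$ and $J_0=H/4$. Also $J^*-J_0\ge0.9W-L/4\ge0.8W$. An expected loss of at most $1\le W/10$ forces $p(T+H)\ge1/2$.

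Finally, $h\ge2\sqrt H-1\ge\sqrt{2H}$ and $A-1\ge\sqrt{A/2}$, so $1/p\ge(AH)^{L/2}$. ∎

**Proof of Theorem 5.2.** Use the algebraic lock. Let $e=y-\Phi(x)$ and $e'=y'-\Phi(x')$ be the errors of the claim and the answer. By multilinearity, the next claim has error $e'+\lambda e$. The non-open states fall into three types:

- *Good:* $e=0$ and the written bits are correct. Completing the answer correctly makes the round successful and the next claim true.
- *Spoiled:* $e=0$ and some written bit is wrong. The next claim is false whatever the agent does.
- *False:* $e\ne0$. The next claim is true with probability exactly $1/H$, whatever the agent does.

For a fixed secret, the type is a function of the concept vector.

*Values.* Put $v_0=\gamma^{b\Lambda}H$. Since $b\Lambda/H\le3d^2/4^d\le0.1$, we have $v_0\ge H-b\Lambda\ge0.9H$. Define $v$ by

$$v=\gamma^b\big(v_0/H+(1-1/H)v\big).$$

Then $v\le\gamma^b/(1-\gamma^b)\le H/b\le H/10$.

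Assign the value $H$ to the open state. To a state with counter $j$ and $t$ written bits, assign

$$\gamma^{b(\Lambda-j)-t}H\ \text{ if good},\qquad\gamma^{b-t}v\ \text{ if spoiled},\qquad\gamma^{-t}v\ \text{ if false}.$$

At open, spoiled, and false states, the Bellman backup of either action equals the assigned value. At a good state, the backup of the correct bit equals the assigned value, which is at least $v_0$. The backup of the wrong bit is $\gamma^{b-t}v\le H/10$.

The assigned values therefore solve the Bellman optimality equation. It follows that $g$ is action-sufficient, that $J^*=v_0$, and that every nonzero gap is at least $0.8H$. The only Q-value that depends on $j$ is that of the correct bit at a good state, and it lies in $[v_0,H]$. Hence $\epsilon(g)\le b\Lambda$, and the concept vector determines $Q^*$ at tied states.

*Samples.* Fix a secret-independent strategy in the reference process and an index $n$. Condition on the strategy's history up to its request for sample $n$. This determines whether the sample begins a round. If it does, draw the environment's randomness for the next $\Lambda$ rounds in advance, whether or not the strategy completes them.

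Consider the questions in rounds $d,2d,\dots,2^dd$ of this window. In each block of $d$ rounds, every coordinate of the block's last question is either a fresh uniform vector or a translate of one. These $2^d$ questions are therefore independent and uniform on $(\mathbb F^2)^d$.

View each question as a tensor in $(\mathbb F^2)^{\otimes d}$, a space of dimension $2^d$, and let $r$ be the dimension of their span. The secret is a uniform linear functional on this space, independent of all questions and answers in the reference process. Given the questions and answers, all these answers are correct with probability at most $H^{-r}$.

Before each of the $2^d$ questions, the earlier ones span a proper subspace. Some nonzero multilinear form vanishes on that subspace. It has degree $d$, so by the Schwartz–Zippel lemma it vanishes at the new question with probability at most $d/H$. Each question thus raises the rank with conditional probability at least $1-d/H$. Using $d+1\le\sqrt H$,

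$$\mathbb E\,H^{-r}\le\Big(\frac{d+1}H\Big)^{2^d}\le H^{-2^{d-1}}.$$

Lemma C.2 applies with $p=H^{-2^{d-1}}$, $J_0=0$, and $W=H$. Since $J^*\ge0.9H$, an expected loss of at most $0.4H$ forces $p(T+H)\ge1/2$, which is the stated bound. ∎
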